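# A Short Proof of the High Probability Guarantee for Federated Averaging with Post-Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramishetty and Hashemi showed that a few independent runs of Federated Averaging (FedAvg), followed by a selection step, find an approximate stationary point with high probability, without bounded client dissimilarity. We give a short, self-contained proof of their theorem. The main observation is that a client's local steps cannot increase its own expected loss by more than a noise term. The loss is smooth and non-negative, so this bounds the gradients along the entire local trajectory, and the usual client-drift recursion becomes unnecessary. One descent inequality then handles the clients, their average, and the server's sampling. At the step size used in the original proof, we obtain the original tail bound and the original values of the number of runs, rounds and validation samples.

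**Index Terms.** Federated learning, non-convex optimization, high probability bounds, client drift.

## I. Introduction

In federated learning (FL), a server and $n$ clients jointly minimize

$$f(w):=\frac1n\sum_{i=1}^n f_i(w),\qquad w\in\mathbb R^d, \tag{1}$$

where $f_i$ is the expected loss on the data of client $i$. In each round of FedAvg [2], the server samples $r$ clients, lets each take $E$ stochastic gradient steps, and averages the results.

Most guarantees for FedAvg hold in expectation. A stronger goal is an *$(\varepsilon,\Lambda)$-solution*, that is, a point $\widetilde w^*$ with $\mathrm{Prob}\{\|\nabla f(\widetilde w^*)\|^2\ge\varepsilon\}\le\Lambda$. For this purpose Ramishetty and Hashemi [1] introduced FedAvg with post-optimization (`FedAvg-PO`). Their main theorem bounds its oracle complexity by

$$\mathcal O\left\{\frac{\sigma^2r}{\varepsilon}\log\frac1\Lambda+\frac1{r\varepsilon^2}\log\frac1\Lambda+\frac{\sigma^2\log^2(1/\Lambda)}{\Lambda\varepsilon}\right\}, \tag{2}$$

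where $\sigma^2$ bounds the variance of the local stochastic gradients.

Most of the work in [1] concerns a single round. The difficulty is a circular dependence: how far a client drifts depends on its gradients, and those gradients are estimated through the drift. One has to solve this recursion and carry the result through a second-moment expansion that mixes client sampling, drift and noise.

### A. Contribution

We prove the theorem of [1] without that recursion or that expansion.

- **Each client descends its own loss.** A smooth non-negative loss satisfies $\|\nabla f_i\|^2\le 2Lf_i$ everywhere. We apply this at every local iterate, where the expected loss is already under control. The gradient bound then makes no reference to the drift.
- **One quantity controls both errors.** We let all clients run and sample them afterwards, so that partial participation is a single zero-mean perturbation. Its variance and the bias caused by local steps are both bounded by the spread of the clients around their mean.

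The selection step takes one triangle inequality and one tail bound on the total estimation error. This also avoids [1, Eq. (11)], which applies a bound for a fixed candidate to a candidate chosen using the same samples.

The parameters printed in [1] differ from those used in its proof. Section IV explains how our statement relates to both.

### B. Related Work and Significance

**High probability bounds for stochastic optimization.** The two-phase scheme is due to Ghadimi and Lan [3]. So is the idea of applying Markov's inequality to each of several independent runs. Our selection argument is a variant of the proof of their Theorem 2.4.

**FedAvg and related methods.** The analysis of a single run in [1] closely follows Das et al. [4], who introduced Assumption 4 below. They also used $\|\nabla f_i\|^2\le2Lf_i$, at the server iterate, in place of bounded dissimilarity. Huang, Li and Pu [5] avoid bounded dissimilarity under full participation, and Wang et al. [6] recently extended this to partial participation. These two papers allow more general noise than we do. They bound the local losses through the drift and then prove a separate drift lemma, whereas we bound the local losses first. The one-round inequality is assembled from Lemmas 2–4 in [1] and Lemmas 2–8 in [6]. The bounds in [5], [6] do not capture the parameter $\alpha$ of Assumption 4.

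Several of our tools are borrowed. Following the virtual average of the clients is standard for local SGD [7], [8]. Letting unselected clients run virtually, with sampling as an unbiased perturbation, appears in [9] and is also used in [6]. Telescoping with geometric weights is the device used for non-convex SGD by Khaled and Richtárik [10]. The descent inequality itself is classical. Our contribution is to use it on the local losses in place of the drift recursion, and to build a short proof around that step. No result from these papers is assumed below.

## II. Federated Averaging with Post-Optimization

**Algorithm 1** (`FedAvg-PO` [1]). The inputs are a point $w_0$, positive integers $S,K,T,E$ and $r\le n$, a step size $\eta>0$, and a weight parameter $\zeta\ge0$.

*Optimization phase.* Independently for $s=1,\dots,S$:

1. For $k=0,\dots,K-1$, draw a uniformly random set of $r$ clients. Each takes $E$ stochastic gradient steps of size $\eta$ on its own loss, starting from $w_k$. Let $w_{k+1}$ be the average of the $r$ endpoints.
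2. Independently draw $k^*\in\{0,\dots,K-1\}$ with $\mathrm{Prob}\{k^*=k\}\propto(1+\zeta)^{-k}$, and set $\widetilde w_s=w_{k^*}$.

*Post-optimization phase.* Let $g(\widetilde w_s)$ be the average of $nT$ fresh stochastic gradients at $\widetilde w_s$, with $T$ from each client. Return a candidate $\widetilde w^*$ that minimizes $\|g(\widetilde w_s)\|$.

As in [1], a round counts as one call to the stochastic first-order oracle (SFO), and so does a validation sample from all clients. The total is $S(K+T)$ calls.

## III. Convergence Analysis of FedAvg-PO

We use the assumptions of [1], with the usual independence conventions made explicit.

**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Bounded variance).** Given the past, each stochastic gradient is unbiased and has variance at most $\sigma^2$, and different clients sample independently. The client sets are drawn independently of these samples.

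**Assumption 3 (Non-negativity).** Every $f_i$ is non-negative.

**Assumption 4 (Heterogeneity).** In any round, let all $n$ clients run from $w_k$. Write $x_t^i$ for the iterate of client $i$ after $t$ steps, $\bar x_t$ for the mean of these iterates, and $e_t^i=\nabla f_i(x_t^i)-\nabla f_i(\bar x_t)$. For a fixed $\alpha\in[0,n]$ and all $t\le E$,

$$\mathbb E\Big\|\sum_ie_t^i\Big\|^2\le\alpha\sum_i\mathbb E\|e_t^i\|^2 .$$

By Cauchy–Schwarz, $\alpha=n$ is always valid.

Fix $\gamma\ge1$ and set

$$h=\frac1\gamma\sqrt{\frac rK},\qquad \eta=\frac h{LE},\qquad a=\frac\alpha n,\qquad q=\frac{n-r}{r(n-1)},$$

with $q=0$ if $n=1$. We require

$$h\le\frac12,\qquad h^2(2q+ah)\le\zeta\le\frac{10}{3K}. \tag{3}$$

In particular, (3) holds for the following choice, which is that of [1] (see Section IV):

$$\zeta=16h^2\Big(\frac q6+\frac{ah}9\Big),\qquad K\ge K_0:=\max\Big\{\frac{4r}{\gamma^2},\frac{64a^2r^3}{9\gamma^6}\Big\}. \tag{4}$$

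Indeed, (4) gives $h\le\frac12$, $Kh^2q\le1$ and $Kah^3\le\frac38$. Finally, let

$$\mathcal B:=\frac1{\sqrt{rK}}\Big(4\gamma Lf(w_0)+\frac{\sigma^2}E\Big(1+\frac{rq}3\Big)\Big)+\frac{\sigma^2r}{nK}\Big(\frac{8\alpha}9+\frac1E\Big). \tag{5}$$

We exclude the trivial case $\mathcal B=0$, in which every iterate equals the minimizer $w_0$.

**Theorem 1 (Iteration complexity).** *Under Assumptions 1–4 and condition (3), the following hold.*

*a) For every $\lambda>0$,*

$$\mathrm{Prob}\Big\{\|\nabla f(\widetilde w^*)\|^2\ge2\Big(4\mathcal B+\frac{3\lambda\sigma^2}{nT}\Big)\Big\}\le\frac{S+1}\lambda+2^{-S}. \tag{6}$$

*b) Let $\varepsilon>0$ and $\Lambda\in(0,1)$. The output is an $(\varepsilon,\Lambda)$-solution if*

$$S=\lceil\log_2(2/\Lambda)\rceil,\qquad T\ge\frac{24(S+1)\sigma^2}{n\Lambda\varepsilon},$$

$$K\ge K(\varepsilon):=\Big\lceil\max\Big\{\frac{32\sigma^2r}{\varepsilon n}\Big(\frac{8\alpha}9+\frac1E\Big),\ \Big[\frac{32}{\varepsilon\sqrt r}\Big(4\gamma Lf(w_0)+\sigma^2\Big(\frac1E+\frac{rq}3\Big)\Big)\Big]^2\Big\}\Big\rceil .$$

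*In particular, once $\varepsilon$ is small enough that $K(\varepsilon)\ge K_0$, the smallest such $K$ and $T$ give a number $S(K+T)$ of SFO calls of order (2).*

As in [1], the middle term of (2) suppresses the problem constants.

*Proof.* Proposition 1 below shows that $\mathbb E\|\nabla f(\widetilde w_s)\|^2\le3\mathcal B$ for each run. Let $j$ be the first index minimizing $\|\nabla f(\widetilde w_s)\|$, and let $m$ be the minimum value. By Markov's inequality and the independence of the runs,

$$\mathrm{Prob}\{m^2\ge6\mathcal B\}\le2^{-S}. \tag{7}$$

Put $\delta_s=\|g(\widetilde w_s)-\nabla f(\widetilde w_s)\|$ and $Z=\delta_j^2+\sum_{s=1}^S\delta_s^2$. Given the optimization phase, $j$ is fixed, and each $g(\widetilde w_s)-\nabla f(\widetilde w_s)$ is an average of $nT$ uncorrelated zero-mean errors. Hence $\mathbb EZ\le(S+1)\sigma^2/(nT)$, and

$$\mathrm{Prob}\Big\{Z>\frac{\lambda\sigma^2}{nT}\Big\}\le\frac{S+1}\lambda. \tag{8}$$

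If the algorithm selects an index $s\ne j$, then

$$\|\nabla f(\widetilde w_s)\|\le\|g(\widetilde w_s)\|+\delta_s\le\|g(\widetilde w_j)\|+\delta_s\le m+\delta_j+\delta_s .$$

Since $\frac34+\frac1{12}+\frac16=1$, Cauchy–Schwarz gives

$$\|\nabla f(\widetilde w^*)\|^2\le\tfrac43m^2+12\delta_j^2+6\delta_s^2\le\tfrac43m^2+6Z .$$

The final bound also holds if $j$ is selected. Outside the events in (7) and (8), it is less than $8\mathcal B+6\lambda\sigma^2/(nT)$. This proves a).

For b), the choice of $K$ makes each of the two summands in (5) at most $\varepsilon/32$, so $8\mathcal B\le\varepsilon/2$. With $\lambda=2(S+1)/\Lambda$, the choice of $T$ gives $6\lambda\sigma^2/(nT)\le\varepsilon/2$. The right side of (6) is then at most $\Lambda$. Multiplying out $S(K+T)$ and using $\alpha\le n$ and $rq\le1$ gives (2). ∎

**Proposition 1 (One run).** *Under the hypotheses of Theorem 1, $\mathbb E\|\nabla f(w_{k^*})\|^2\le3\mathcal B$.*

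*Proof.* Write $F_k=\mathbb Ef(w_k)$ and

$$N=\frac{h\sigma^2}E\Big(\frac1r+\frac q4+\frac{5ah}8+\frac hn\Big).$$

Lemma 1 below gives

$$\frac25\,\mathbb E\|\nabla f(w_k)\|^2\le\frac Lh\big[(1+\zeta)F_k-F_{k+1}\big]+N. \tag{9}$$

Multiply by $\theta_k=(1+\zeta)^{-k-1}$ and sum over $k<K$. The brackets telescope to at most $f(w_0)$, because $F_K\ge0$. By Bernoulli's inequality,

$$\sum_{k<K}\theta_k=\frac{1-(1+\zeta)^{-K}}\zeta\ge\frac K{1+\zeta K}\ge\frac{3K}{13},$$

where the sum is simply $K$ if $\zeta=0$. Therefore

$$\mathbb E\|\nabla f(w_{k^*})\|^2\le\frac52\Big(\frac{13Lf(w_0)}{3hK}+N\Big)\le3\Big(\frac{4Lf(w_0)}{hK}+N\Big)\le3\mathcal B .$$

The last step is a termwise comparison with (5), using $hK=\sqrt{rK}/\gamma$ and $h\le\sqrt{r/K}$. ∎

**Lemma 1 (One round).** *Under Assumptions 1–4, inequality (9) holds whenever $h=\eta LE\le\frac12$ and $\zeta\ge h^2(2q+ah)$.*

*Proof.* Replacing $(f_i,\sigma,\eta)$ by $(f_i/L,\sigma/L,\eta L)$ leaves the iterates unchanged and divides both sides of (9) by $L^2$. We may thus take $L=1$, so that $h=\eta E$. Put $\nu=\sigma^2/E$.

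We use two elementary facts about a sequence $y_{t+1}=y_t-\eta(u_t+\xi_t)$ in which $y_t,u_t$ are determined by the past and $\xi_t$ has conditional mean zero. First, for any 1-smooth $\phi$,

$$\mathbb E\phi(y_{t+1})\le\mathbb E\phi(y_t)-\frac\eta2\,\mathbb E\Big[\|\nabla\phi(y_t)\|^2+(1-\eta)\|u_t\|^2-\|u_t-\nabla\phi(y_t)\|^2\Big]+\frac{\eta^2}2\mathbb E\|\xi_t\|^2. \tag{10}$$

This is the quadratic upper bound for $\phi$, combined with $2\langle v,u\rangle=\|v\|^2+\|u\|^2-\|u-v\|^2$. Second,

$$\mathbb E\|y_t-y_0\|^2\le2\eta^2\sum_{\tau<t}\big(t\,\mathbb E\|u_\tau\|^2+\mathbb E\|\xi_\tau\|^2\big). \tag{11}$$

To see this, separate $\sum u_\tau$ from $\sum\xi_\tau$, then use Cauchy–Schwarz on the first sum and orthogonality on the second.

Let all $n$ clients run from $x_0^i=w_k$, and draw the $r$ participants afterwards. This does not change the law of $w_{k+1}$. Write

$$x_{t+1}^i=x_t^i-\eta(u_t^i+\xi_t^i),\qquad u_t^i=\nabla f_i(x_t^i),$$

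and let a bar denote the mean over all clients. By Assumption 2,

$$\mathbb E\|\bar\xi_t\|^2\le\frac{\sigma^2}n,\qquad\frac1n\sum_i\mathbb E\|\xi_t^i-\bar\xi_t\|^2=\Big(1-\frac1n\Big)\frac1n\sum_i\mathbb E\|\xi_t^i\|^2\le\Big(1-\frac1n\Big)\sigma^2 .$$

*Step 1: the clients.* Apply (10) to $x_t^i$ with $\phi=f_i$. The bracket is non-negative, so $\mathbb Ef_i(x_t^i)\le\mathbb Ef_i(w_k)+t\eta^2\sigma^2/2$. Moreover, $0\le f_i(x-\nabla f_i(x))\le f_i(x)-\frac12\|\nabla f_i(x)\|^2$ for every $x$. Thus, for all $t\le E$,

$$\frac1n\sum_i\mathbb E\|u_t^i\|^2\le2F_k+h^2\nu\le2F_k+\frac\nu4. \tag{12}$$

Replacing $u_t^i$ by $u_t^i-\bar u_t$ can only decrease the left side. Applying (11) to $x_t^i-\bar x_t$ therefore bounds the spread of the clients:

$$D_t:=\frac1n\sum_i\mathbb E\|x_t^i-\bar x_t\|^2\le\frac tE\,\Delta,\qquad\Delta:=4h^2F_k+2h^2\Big(\frac54-\frac1n\Big)\nu. \tag{13}$$

*Step 2: their average.* Assumption 4 and smoothness give $\mathbb E\|\bar u_t-\nabla f(\bar x_t)\|^2\le aD_t$. Apply (10) to $\bar x_t$ with $\phi=f$, and sum over $t<E$. Since $\sum_{t<E}D_t\le E\Delta/2$,

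$$\mathbb Ef(\bar x_E)\le F_k-\frac h2P+\frac{ah}4\Delta+\frac{h^2\nu}{2n}, \tag{14}$$

where

$$P:=\frac1E\sum_{t<E}\mathbb E\|\nabla f(\bar x_t)\|^2+(1-\eta)U,\qquad U:=\frac1E\sum_{t<E}\mathbb E\|\bar u_t\|^2 .$$

The progress $P$ controls the gradient at $w_k$. Indeed, (11) gives $\mathbb E\|\bar x_t-w_k\|^2\le2\eta^2tE(U+\nu/n)$. Averaging over $t$ and using $h\le\frac12$,

$$\frac1E\sum_{t<E}\mathbb E\|\bar x_t-w_k\|^2\le h(h-\eta)\Big(U+\frac\nu n\Big)\le\frac{1-\eta}4U+\frac{h^2\nu}n .$$

By smoothness and Young's inequality, $\|\nabla f(w_k)\|^2\le\frac54\|\nabla f(\bar x_t)\|^2+5\|\bar x_t-w_k\|^2$. Averaging this as well yields

$$\mathbb E\|\nabla f(w_k)\|^2\le\frac54P+\frac{5h^2\nu}n. \tag{15}$$

*Step 3: the server.* Condition on all local trajectories. Then $w_{k+1}-\bar x_E$ is the average of $r$ of the vectors $z_i=x_E^i-\bar x_E$, drawn without replacement. Since $\sum_iz_i=0$, it has mean zero and second moment

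$$\frac1{r^2}\Big(\frac rn-\frac{r(r-1)}{n(n-1)}\Big)\sum_i\|z_i\|^2=\frac qn\sum_i\|z_i\|^2 .$$

(For $n=1$ it vanishes.) Hence (10), with unit step size and $u_t=0$, gives

$$F_{k+1}\le\mathbb Ef(\bar x_E)+\frac q2\Delta. \tag{16}$$

Combining (14)–(16) and inserting $\Delta$, we obtain

$$\frac25\,\mathbb E\|\nabla f(w_k)\|^2\le\frac{\big(1+h^2(2q+ah)\big)F_k-F_{k+1}}h+h\nu\Big[\Big(q+\frac{ah}2\Big)\Big(\frac54-\frac1n\Big)+\frac1{2n}+\frac{2h}n\Big].$$

Since $q(1-\frac1n)=\frac1r-\frac1n$ and $2h-\frac12\le h$, the last bracket is at most $\frac1r+\frac q4+\frac{5ah}8+\frac hn$. This proves (9). ∎

## IV. Comparison with the Original Statement

Nothing in this section is needed for the proof.

### A. Step size

The proof in [1] uses $\gamma=1$. For this value, $\mathcal B$ is exactly the bound in [1, Eq. (28)], which is at most the $\mathscr B_N$ of [1, Eq. (20)]. Theorem 1 then gives [1, Eqs. (4)–(8)] with the same constants.

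The statement of [1, Proposition 1] instead allows every $\gamma>4$, but has no factor $\gamma$ in front of $f(w_0)$. Theorem 1 covers these step sizes with that factor included, and some such factor is necessary. To see this, take $L=1$ and $\sigma=0$, and give every client the Huber loss, equal to $w^2/2$ for $|w|\le1$ and to $|w|-\frac12$ otherwise. From $w_0=1+\sqrt{rK}/\gamma$, every iterate has gradient $1$. Without the factor $\gamma$, the threshold in (6) would tend to $32/\gamma$ as $K\to\infty$, so (6) would fail for $\gamma>32$.

### B. Number of rounds

For $\gamma=1$, the condition $K\ge K_0$ is the one imposed in the proof of [1, Proposition 1]. For general $\gamma$, it is weaker than the condition in the statement of that proposition. The theorem of [1] inherits this requirement, and some lower bound on $K$ is unavoidable. For a fixed loss shared by sufficiently many noiseless clients, all participating, we have $K(\varepsilon)=1$, and the algorithm just returns $w_0$.

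### C. Output weights

The value of $\zeta$ stated in [1, Proposition 1] is (4) with $a$ replaced by $1$. Under the condition on $K$ stated there, it satisfies (3) by the computation following (4).

The proof of that proposition uses a smaller $\zeta$, because it drops a factor $8$ from [1, Eq. (41)] and a factor $2$ from [1, Eq. (22)]. Restoring these factors gives precisely (4).

We do not claim the same constants when $\zeta$ lies below the range (3), but the complexity (2) is unaffected. Any $\zeta\in[0,10/(3K)]$ gives each index at most $e^{10/3}$ times the probability it has under $\zeta=10/(3K)$. For $K\ge K_0$, Proposition 1 and (6) therefore hold for all such weights, including uniform ones, with $e^{10/3}\mathcal B$ in place of $\mathcal B$.

## V. Conclusion

The high probability guarantee for `FedAvg-PO` follows from one lemma about a single round, a telescoping sum, and Markov's inequality. The lemma is short because each client's descent on its own non-negative loss already bounds its gradients, so there is no drift recursion to solve.
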